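# A Short Proof of the (2+δ)-Approximation for Undirected Orienteering

Claude

*Autonomous unpublished manuscript*

**Abstract**

In point-to-point orienteering we are given a graph with nonnegative edge lengths, vertices $s,t$ and a budget $B$. We seek an $s$-$t$ walk within the budget that visits as many distinct vertices as possible. For undirected graphs, Chekuri, Korula and Pál gave a $(2+\delta)$-approximation running in time $n^{O(1/\delta^2)}$. We give a shorter proof of their theorem, with the same ratio and time bound. The only subroutine is the earlier $(2+\epsilon)$-approximation of Blum *et al.* for the min-excess problem, which we use as a black box. The standard reduction from that algorithm gives a ratio of 3. We close the gap with an exchange argument on the optimal path, which replaces the structural analysis of trees in the original proof.

## 1 Introduction

Orienteering is the version of the traveling salesman problem in which the length of the route is fixed in advance and the number of sites served is to be maximized. An instance consists of an undirected $n$-vertex graph with nonnegative edge lengths, vertices $s$ and $t$ (possibly equal), and a budget $B$ that is at least the distance from $s$ to $t$. We write OPT for the largest number of distinct vertices on an $s$-$t$ walk of length at most $B$.

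The first constant ratios in general graphs came from the *min-excess* problem. There, a walk must visit a given number of vertices, and it pays only for the amount by which its length exceeds the distance between its ends. Blum *et al.* [2] gave a $(2+\epsilon)$-approximation for min-excess. Bansal *et al.* [1] showed how to turn a ratio of $\gamma$ for min-excess into a ratio of $\lceil\gamma\rceil$ for orienteering. The result is 3, however small $\epsilon$ may be. Chekuri, Korula and Pál [4] overcame this rounding loss, and our purpose is to give a simpler proof of their theorem.

**Theorem 1.1 ([4])** *For every fixed $0<\delta\le 1$, point-to-point orienteering in undirected graphs can be approximated within a factor of $2+\delta$ in time $n^{O(1/\delta^2)}$.*

**Overview of the Proof:** As in [4], we lower the excess ratio from $2+\epsilon$ to exactly 2 by giving up a small fraction of the vertices. The proof in [4] works inside the tree algorithm of Chaudhuri *et al.* [3]. It decomposes the tree, isolates a path-like component, cuts that component into segments, and tracks the guessed vertices through them to find a place to contract. It then reanalyzes the dynamic program of [2] with the resulting bound.

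We look only at the optimal path, which we cut into a constant number of pieces. If sacrificing two pieces makes the path noticeably shorter, possibly after one edge is contracted, then the saving pays for the $\epsilon$. Otherwise every piece is nearly a shortest path. Adding two inequalities then shows that the region available to one piece meets each later piece only in a short subpath. This lets us treat the pieces separately on disjoint vertex sets, where even a ratio of 3 is good enough.

**Related Work:** The closest work is [4]. We take from it the bi-criteria goal and the idea of contracting a stretch that the optimal path travels twice. The final halving step is from [1]. Cutting a path into pieces with equally many vertices, and skipping a piece of large excess, is a device of Chen and Har-Peled [5]; see also [9]. Disjoint vertex sets are used to prevent double counting in [2], and the sets we call ellipses appear in Friggstad and Swamy [8]. One of our two exchanges is the classical 2-opt move [6]. The new ingredient is Lemma 3.2, together with the black-box reduction it makes possible.

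Simple LP-based and combinatorial algorithms are given in [8, 7], with ratio 3 for a free endpoint and larger ratios for the point-to-point problem. The paper [4] also has a separate result for directed graphs, which we do not treat. Zhao and Xiao [10] recently gave a constant ratio for that case.

## 2 Preliminaries and Notation

We work in the complete graph on the set $V$ of vertices reachable from $s$, with the shortest-path metric $d$. Distinct vertices may be at distance zero. For a $u$-$v$ walk $W$, let $V(W)$ be its vertex set and $\mathrm{len}(W)$ its length. Its *excess* is $\mathrm{len}(W)-d(u,v)$. Skipping vertices of a walk never increases its length. Running times omit factors polynomial in the encoding length of the numbers.

We use one earlier result.

**Theorem 2.1 ([2])** *For every $0<\epsilon\le1$ there is an algorithm* MINEXCESS *with the following guarantee. Given a metric on at most $n$ vertices, endpoints $u,v$ and a feasible target $h$, it returns in time $n^{O(1/\epsilon)}$ a $u$-$v$ walk that visits at least $h$ vertices. The excess of this walk is at most $2+\epsilon$ times the least excess of any such walk.*

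The appendix recalls how Theorem 2.1, including its running time, follows from the theorem of [3] on which [4] also relies.

**Contracting an edge:** For $x,y\in V$, let $\mathrm{len}_{xy}(W)$ be the length of $W$ when the edge $xy$ is given length zero. Let $d_{xy}$ be the resulting shortest-path metric on $V$, in which $x$ and $y$ still count as separate vertices. We allow $x=y$, in which case nothing changes.

## 3 A (2+δ)-approximation via Min-Excess

Fix vertices $u,v$, a bound $E\ge0$ and an integer $m\ge3$. Let $P$ be a $u$-$v$ walk of excess at most $E$ that visits as many vertices as possible, say $k$. Our aim is to find a $u$-$v$ walk of excess at most $2E$ that visits at least $(1-2/m)k$ vertices. Put
$$D=d(u,v),\qquad \epsilon=\frac1{48m^2},\qquad \eta=\epsilon E .$$
Every call to MINEXCESS uses this value of $\epsilon$.

Call $P$ *loose* if there are vertices $x,y$ and a $u$-$v$ walk $Q$, visiting at least $(1-2/m)k$ vertices, such that
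$$\mathrm{len}(P)-\mathrm{len}_{xy}(Q)\ \ge\ \tfrac32\,d(x,y)+\eta. \tag{1}$$
When $x=y$, this just says that $Q$ is shorter than $P$ by at least $\eta$. Section 3.1 deals with loose paths, and Sections 3.2 and 3.3 with all others.

### 3.1 Loose Paths

**Lemma 3.1** *Suppose $P$ is loose, as witnessed by $x,y,Q$. Run* MINEXCESS *from $u$ to $v$ in the metric $d_{xy}$ with target $|V(Q)|$. Its output can be converted in polynomial time, without losing any vertex, into a $u$-$v$ walk of excess at most $2E$ in the metric $d$.*

**Proof:** Let $r=d(x,y)$ and write $d_{xy}(u,v)=D-g$. A shortest path uses the edge $xy$ at most once, so $g\le r$. By (1) and $\mathrm{len}(P)\le D+E$, the excess $E'$ of $Q$ in $d_{xy}$ satisfies
$$E'\le E+g-\tfrac32r-\eta\le E .$$
Hence the $d_{xy}$-length of the output is at most
$$(D-g)+2E'+\epsilon E\ \le\ D+2E+g-3r-\eta\ \le\ D+2E-2r .$$

Expand each step of the output into a path that realizes its $d_{xy}$-length, and consider the multigraph of traversed edges. While it has three or more copies of $xy$, delete two. This preserves connectivity and all degree parities, so the multigraph still has an Euler walk from $u$ to $v$. That walk visits the same vertices and uses $xy$ at most twice. Restoring the length of $xy$ adds at most $2r$, for a total of at most $D+2E$. $\square$

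### 3.2 Structure of a Path That Is Not Loose

After skipping repeated visits, we may write $P=p_0,\dots,p_q$ with $q\le k$. Define *breakpoints* $w_i=p_{\lfloor iq/m\rfloor}$ for $0\le i\le m$. They cut $P$ into *pieces* $P_1,\dots,P_m$. The piece $P_i$ runs from $w_{i-1}$ to $w_i$ and has at most $k/m$ interior vertices; it may consist of a single vertex. By the triangle inequality, $P_i$ lies in the *ellipse*
$$\Lambda_i=\{z\in V:\ d(w_{i-1},z)+d(z,w_i)\le \mathrm{len}(P_i)\}.$$

**Lemma 3.2** *If $P$ is not loose, then:*

1. *Every piece has excess less than $\eta$.*
2. *For $i<j$, every subpath of $P_j$ with both ends in $\Lambda_i$ has length less than $4\eta$.*

**Proof:** Replacing a piece by the edge between its ends loses at most $k/m$ vertices and shortens $P$ by the excess of that piece. This proves the first part.

For the second, let $a=w_{i-1}$, $b=w_i$ and $\ell=\mathrm{len}(P_i)$. Let $S$ be the subpath, running from $x$ to $y$, and let $\sigma=\mathrm{len}(S)\ge d(x,y)$. Let $M$ be the part of $P$ between $P_i$ and $S$. Compare $P$ with two other walks, in which unlabeled arrows are single edges:
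$$
\begin{aligned}
P&:\quad u\cdots a\xrightarrow{\ P_i\ }b\xrightarrow{\ M\ }x\xrightarrow{\ S\ }y\cdots v,\\
Q_1&:\quad u\cdots a\to x\xrightarrow{\ M\text{ reversed}\ }b\to y\cdots v,\\
Q_2&:\quad u\cdots a\to y\to x\to b\xrightarrow{\ M\ }x\to y\cdots v.
\end{aligned}
$$
Both walks lose only interior vertices of $P_i$ and $S$, of which there are at most $2k/m$. So (1) fails for $Q_1$ with nothing contracted, and it fails for $Q_2$ with $xy$ contracted. This gives
$$
\begin{aligned}
\ell+\sigma-d(a,x)-d(b,y)&<\eta,\\
\ell+\sigma-d(a,y)-d(x,b)&<\tfrac32\sigma+\eta .
\end{aligned}
$$
Since $x,y\in\Lambda_i$, the four distances on the left sum to at most $2\ell$. Adding the inequalities yields $2\sigma<\frac32\sigma+2\eta$, that is, $\sigma<4\eta$. $\square$

### 3.3 Separating the Pieces

We would like to call MINEXCESS once for each piece, but different calls might collect the same vertices. We therefore shrink the ellipses to disjoint sets. Let $N(x)=\{z\in V: d(x,z)\le4\eta\}$. Given sets $X_1,\dots,X_m\subseteq V$, define
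$$R_i=\Lambda_i\setminus\bigcup_{x\in X_i}N(x),\qquad U_i=R_i\setminus\big(R_1\cup\dots\cup R_{i-1}\cup\{w_0,\dots,w_m\}\big). \tag{2}$$
The sets $U_i$ are pairwise disjoint and contain no breakpoints.

**Lemma 3.3** *If $P$ is not loose, there are sets $X_1,\dots,X_m$, each of size less than $m$, such that:*

1. *Every vertex of $P$ is a breakpoint or lies in some $U_i$.*
2. *For each $i$, some $w_{i-1}$-$w_i$ walk of excess at most $16m\eta$ visits all of $V(P)\cap U_i$.*

**Proof:** Fix $i$, and start with the walk $P_i$ and with $X_i=\emptyset$. For each $j>i$ such that $P_j$ meets $\Lambda_i$, let $S$ be the subpath of $P_j$ from its first vertex in $\Lambda_i$ to its last, and let $x$ be the first vertex of $S$. By Lemma 3.2, $\mathrm{len}(S)<4\eta$, so $S$ lies in $N(x)$. There are two possibilities.

- If $P_i$ avoids $N(x)$, add $x$ to $X_i$. This excludes from $R_i$ every vertex of $P_j$, and it excludes no vertex of $P_i$.
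- If $P_i$ has a vertex in $N(x)$, insert a detour there: go to $x$, follow $S$, and come back the same way. This adds at most $16\eta$ to the length.

At the end we have $V(P_i)\subseteq R_i$. As this holds for every $i$, the first part follows.

The walk built for $i$ has excess at most $\eta+16(m-1)\eta\le16m\eta$. It visits $V(P_j)\cap R_i$ for all $j\ge i$. For $j<i$, the piece $P_j$ lies in $R_j$ and so has no vertex in $U_i$. This proves the second part. $\square$

### 3.4 From Min-Excess to Orienteering

The algorithm tries every choice that the two cases might require. For given $w_{i-1}$ and $w_i$, there are at most $n$ possibilities for $\Lambda_i$, because it is a nonempty sublevel set of $z\mapsto d(w_{i-1},z)+d(z,w_i)$.

> **DOUBLEEXCESS$(u,v,E)$:**
>
> 1. For every pair $x,y$ and every target, run MINEXCESS from $u$ to $v$ in $d_{xy}$. Convert the output as in Lemma 3.1.
> 2. For every choice of breakpoints (with $w_0=u$ and $w_m=v$), ellipses, and sets $X_i$ of size less than $m$, form the sets $U_i$ by (2). Put $Y_i=U_i\cup\{w_{i-1},w_i\}$. For every choice of targets $k_i\le|Y_i|$, run MINEXCESS from $w_{i-1}$ to $w_i$ with target $k_i$ in the metric $d$ restricted to $Y_i$. Concatenate the $m$ outputs.
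> 3. Among the walks from Steps 1 and 2 that have excess at most $2E$, return one with the most vertices.

**Theorem 3.4** *For every integer $m\ge3$,* DOUBLEEXCESS *runs in time $n^{O(m^2)}$. It returns a $u$-$v$ walk of excess at most $2E$ with at least $(1-2/m)k$ vertices, where $k$ is the largest number of vertices on a $u$-$v$ walk of excess at most $E$.*

**Proof:** There are $n^{O(m^2)}$ calls to MINEXCESS, each taking time $n^{O(1/\epsilon)}=n^{O(m^2)}$. If $P$ is loose, Step 1 finds a suitable walk by Lemma 3.1.

Otherwise, consider the iteration of Step 2 that uses the breakpoints and ellipses of $P$, the sets $X_i$ of Lemma 3.3, and the targets $k_i=|V(P)\cap Y_i|$. The $i$th output visits $w_{i-1}$, $w_i$ and at least $|V(P)\cap U_i|$ vertices of $U_i$. The sets $U_i$ are disjoint, so by the first part of Lemma 3.3 the concatenation visits at least $k$ vertices.

The walk in the second part of Lemma 3.3 is feasible for the $i$th call once we skip its vertices outside $Y_i$. Since $2+\epsilon\le3$, the $i$th output has excess at most $48m\eta$. The concatenation therefore has length at most
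$$\sum_{i=1}^m d(w_{i-1},w_i)+48m^2\eta\ \le\ \mathrm{len}(P)+E\ \le\ D+2E. \qquad\square$$

It remains to apply the halving argument of [1].

**Proof of Theorem 1.1.** Let $m=2+\lceil4/\delta\rceil$. For each vertex $z$ such that
$$E_z=\tfrac12\big(B-d(s,z)-d(z,t)\big)\ge0,$$
form two $s$-$t$ walks. The first is DOUBLEEXCESS$(s,z,E_z)$ followed by the edge $zt$. The second is the edge $sz$ followed by DOUBLEEXCESS$(z,t,E_z)$. Each has length at most $d(s,z)+d(z,t)+2E_z=B$. Return the walk with the most vertices over all $z$. The running time is $n^{O(1/\delta^2)}$.

Split an optimal walk at the first moment when it has visited at least $\mathrm{OPT}/2$ distinct vertices, and let $z$ be its position at that moment. Counting $z$ in both parts, each part visits at least $\mathrm{OPT}/2$ vertices. The two excesses sum to at most $2E_z$, so one of them is at most $E_z$. By Theorem 3.4, one of the two walks formed for $z$ visits at least
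$$\Big(1-\frac2m\Big)\frac{\mathrm{OPT}}2=\frac{\mathrm{OPT}}{2+4/(m-2)}\ \ge\ \frac{\mathrm{OPT}}{2+\delta}$$
vertices. $\square$

## 4 Open Problems

- Our argument does not settle the question, raised in [4], of whether ratio exactly 2 is achievable in polynomial time. The only vertices it gives up beyond the halving step are those lost in the loose case.
- The exponent $1/\delta^2$ comes from treating every pair of pieces in Lemma 3.3. Can the reduction be made to run in time $n^{O(1/\delta)}$?
- In undirected graphs, does a $\gamma$-approximation for min-excess yield a $(\gamma+\delta)$-approximation for orienteering for every constant $\gamma>1$?

## Appendix: The Min-Excess Algorithm of Blum *et al.*

The argument below is due to [2]. We include it so that the running time in Theorem 2.1 can be checked, and to show that we assume nothing beyond the starting point of [4].

That starting point is the following theorem of [3]. *Given a metric on at most $n$ vertices, distinct vertices $a,b$, a feasible target $h$ and $0<\epsilon'\le1$, one can find in time $n^{O(1/\epsilon')}$ a tree on at least $h$ vertices that contains $a$ and $b$. Its length is at most $1+\epsilon'$ times that of a shortest $a$-$b$ path on at least $h$ vertices.*

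**Proof of Theorem 2.1.** We may assume $u\ne v$; otherwise, use a copy of $u$ at distance zero as the second endpoint and raise the target by one. Sort the vertices by $\phi(z)=d(u,z)$, breaking ties arbitrarily.

For each interval $I$ of this order, each pair of distinct $a,b\in I$ and each target, compute the tree $T$ above within $I$, using $\epsilon'=\epsilon/3$. Doubling the edges off its $a$-$b$ path gives an $a$-$b$ walk of length at most $2\,\mathrm{len}(T)-d(a,b)$. Call these walks *blocks*, and regard each single vertex as a block with target 1.

Consider the $u$-$v$ walks formed by joining blocks with single edges, where the intervals are disjoint and increasing and the targets sum to at least $h$. Dynamic programming finds the shortest such walk. The state consists of the end of the last interval, the last vertex, and the sum of the targets. The total time is $n^{O(1/\epsilon)}$.

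To bound its length, take an optimal simple path $P$. Delete every edge for which all vertices before it on $P$ precede, in the sorted order, all vertices after it. The remaining subpaths lie in disjoint increasing intervals. Consider one of them, running from $a$ to $b$ with length $\ell$, and put $\Delta=\phi(b)-\phi(a)\le d(a,b)$.

Every level $\tau$ with $\phi(a)<\tau<\phi(b)$ that is not a value of $\phi$ is crossed by this subpath an odd number of times. It cannot be crossed just once, since the crossing edge would have been deleted. Each edge is at least as long as its change in $\phi$, so integrating over $\tau$ gives $\ell\ge3\Delta$. This also holds trivially when $\Delta\le0$. Thus $\ell\le\frac32(\ell-\Delta)$, and the corresponding block has length at most
$$2(1+\epsilon/3)\ell-\Delta\ \le\ \Delta+(2+\epsilon)(\ell-\Delta).$$
The right-hand side also bounds the length of each deleted edge, with $\ell$ and $\Delta$ defined for that edge. Over all subpaths and deleted edges, the values $\Delta$ sum to $d(u,v)$ and the values $\ell$ sum to $\mathrm{len}(P)$. The excess of the walk found is therefore at most $(2+\epsilon)\big(\mathrm{len}(P)-d(u,v)\big)$. $\square$
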